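# Clustering of Bandits with Arbitrary Reward Functions: When the Number of Users Leaves the √T Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits aims to serve $n$ users at the regret of $q$ clusters. We ask when this is possible for an arbitrary class of reward functions, such as a class of finite-width neural networks. We assume that, on each offered arm, two users either have the same expected reward or differ by at least a known gap $\gamma$.

For $q$ item-independent clusters and any sequence of users and $K$-arm sets fixed in advance, we obtain regret $\widetilde O(\sqrt{KqdT}+n(q+K)/\gamma)$, where $d$ is the log covering number of the class. No eigenvalue, kernel or eluder condition is needed, and the cost per user does not depend on $d$. For constant $K$, this result and a classical bound determine the worst-case regret up to logarithms, under mild conditions on the parameters.

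For item-dependent clusters we prove a dichotomy. It holds for every learnable class closed under $f\mapsto1-f$, when arms of known mean may be offered. If a combinatorial dimension is finite, each user costs only $O(\log^2T)$ beyond a sublinear term free of $n$. Otherwise the regret is $\Omega(\gamma\sqrt{nT})$.

Finally, an adversary who reacts to past recommendations forces $\Omega(\sqrt{nT})$ regret with two fixed clusters and one ReLU neuron. Our upper bounds are statistical: the algorithm is not computationally efficient.

## 1 Introduction

A recommender that learns $n$ users separately pays regret of order $\sqrt{nT}$ over $T$ rounds. If the users form $q$ clusters, one hopes for $\sqrt{qT}$. For linear rewards and sufficiently diverse contexts, this hope is met [11, 12, 18]. These algorithms estimate each user roughly, read off the clusters, and pool the data.

Ban, Qi, Wei, Liu and He [4] posed the problem in much greater generality, with arbitrary reward functions, clusters that vary with the item, and adversarial contexts. They state a bound of order $\sqrt{qT\,S^*}$, where $S^*$ is the least total squared error of one over-parameterized network on all arms of all rounds. When arms recur with noisy rewards, $S^*$ grows linearly in $T$. Their bound therefore leaves open whether $q$ can replace $n$.

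The linear strategy does not settle the question. Estimating one user roughly on every arm that might be offered has a cost governed by the eluder dimension, which can be exponential in the input dimension for a single neuron. Generic contextual bandit algorithms avoid that cost, but they charge $\sqrt{nT}$ for the unknown memberships. This paper avoids both costs and identifies when that cannot be done.

**Methodology.** A meta-learner weighs candidate descriptions of the whole population, and it explores for a user when most of the weight is unsure about that user. The danger is a majority that is sure and wrong. Exploration at a small uniform rate may not expose it, because isolated samples from users of unknown type can carry no information. We instead give each user a random, heavy-tailed exploration rate, so that a few users are examined closely. A second learner removes the noise from their rewards, and a compression argument transfers what is learned to the other users.

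**Theoretical analysis.** Suppose the gap $\gamma$ is known and the sequence of users and arms is fixed in advance. We prove the following.

1. The cost of learning what users share and the cost of identifying each user add, up to logarithms of the horizon, the gap, and the numbers of arms and user types (Theorem 5.1).
2. For $q$ fixed clusters and constant $K$, the worst-case regret over classes of log-size $d$ is $\widetilde\Theta(\sqrt{qdT}+\min\{nq/\gamma,\sqrt{nT}\})$, in the parameter range of Theorem 5.4. The first term is needed even if the memberships are known. The second is needed even if the $q$ reward functions are known.
3. For item-dependent clusters, a *cluster dimension* decides whether a $\sqrt{nT}$ term can be avoided (Theorem 5.5). The positive half holds for every learnable class. The negative half assumes closure under $f\mapsto1-f$ and uses arms of known mean.

**Limits.** The hypotheses matter already for one ReLU neuron on $k$ inputs. With two clusters, two arms per round (one may have known mean), a constant gap and $4n\le T\le4^kn$, we obtain:

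| Clusters | Arm sequence | Regret |
|---|---|---|
| fixed | fixed in advance | $\widetilde O(\sqrt{kT}+n)$ |
| item-dependent | fixed in advance | $\Omega(\sqrt{nT})$ |
| fixed | reacts to past actions | $\Omega(\sqrt{nT})$ |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 the limits. The appendices contain the proofs.

## 2 Related Work

**Clustering of bandits.** Gentile, Li and Zappella [12] introduced the linear problem and asked whether its statistical assumptions can be removed. They also discuss a fixed-design linear variant with a gap on every context. Gentile et al. [11] introduced item-dependent clusters and the per-arm gap used here. Their bound contains a hardness term that can be linear in $T$ on arbitrary data. Li et al. [18] obtain $\widetilde O(d\sqrt{qT}+nd/(\gamma^2\lambda))$ in dimension $d$, for stochastic or smoothed contexts with eigenvalue parameter $\lambda$. Their gap is between parameter vectors, which is a weaker requirement than a per-arm gap. Lu and Zhang [21] study the version without features.

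**Neural bandits.** The analyses in [4, 27] work in the neural tangent kernel regime. For general classes, the best earlier bound we know comes from running EXP4 [3] or SquareCB [8] on the joint class of all users. For fixed clusters it is $O(\sqrt{KT(qd+n\log q)})$. Gap-dependent bounds for general classes use the star number or the eluder dimension [9, 24]. Our cluster dimension restricts the combinatorial eluder dimension of [9] to clustered families. With $q$ fixed clusters, the corresponding quantity for the population is below $q$, whatever the class.

**Other related works.** We use several known ideas:

- weighted majority [20], and trading mistakes against abstentions [25];
- asymmetric updates and lower-bound constructions from apple tasting [13, 23];
- label-efficient prediction [6] and layered arm elimination [2];
- specialists indexed by subsets of tasks [10, 16], and forecasts that balance bets [26];
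- sample compression [19].

The distribution of our exploration rates resembles the one in precision sampling [1]. Supervised learning with few underlying tasks is studied in [7, 15]. A regret bound for unions of bandit algorithms that is polynomial in their number is given in [5]. Our setting needs a logarithmic dependence. Clustered bandits without features are also studied in [14, 22].

## 3 Problem: Clustering of Bandits with Arbitrary Rewards

Let $\mathcal F$ be a known class of functions from items to $[0,1]$. User $u\in[n]$ has an unknown $h_u\in\mathcal F$. In round $t$, user $u_t$ arrives with a set $X_t$ of at most $K$ arms. The learner plays $x_t\in X_t$ and observes $r_t(x_t)$. Each $r_t(x)$ lies in $[0,1]$ and has mean $h_{u_t}(x)$, and rewards of different rounds are independent. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in X_t}h_{u_t}(x)-h_{u_t}(x_t)\Big).$$

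An arm is either an item or a *default arm*, whose mean is announced and is the same for all users. Only the lower bounds need default arms. Except in Theorem 6.2, the instance is *oblivious*: the functions $h_u$ and the sequence $(u_t,X_t)$ are arbitrary, but fixed before play.

**Definition 3.1 (Relative clusters).** A family of functions is *$\gamma$-separated* on a set of arms if, on each arm, any two of its values are equal or differ by at least $\gamma$. It is *$(q,\gamma)$-clustered* if it also takes at most $q$ values on each arm.

As in [4, 11], we assume that $\{h_u\}$ is $(q,\gamma)$-clustered on the offered arms. The clusters are *fixed* if there are at most $q$ distinct functions $h_u$.

**Definition 3.2 (Cluster dimension).** A *chain* of length $\kappa$ consists of functions $f_0,\dots,f_\kappa$ and items $x_1,\dots,x_\kappa$ such that, for every $i\ge1$,
$$f_i(x_j)=f_0(x_j)\ \text{ for all } j<i,\qquad f_i(x_i)\ne f_0(x_i).$$
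The *cluster dimension* $\kappa_{q,\gamma}(\mathcal F)$ is the supremum of the lengths of chains in $\mathcal F$ whose functions are $(q,\gamma)$-clustered on their items.

**Definition 3.3 (Cover).** A *predictor* assigns values in $[0,1]$ to the arms of $X_t$, as a function of $X_1,\dots,X_t$. It gives default arms their announced means. A set of predictors is an *$\varepsilon$-cover* if, for every arm sequence and every $f\in\mathcal F$, one predictor is within $\varepsilon$ of $f$ on all offered arms. Let $d(\varepsilon,T)$ be the logarithm of the least size of such a set. The class is *learnable* if $d(\varepsilon,T)=O(\log T)$ for each fixed $\varepsilon>0$ and $K$.

Every sup-norm cover qualifies. Thus a network whose output is uniformly Lipschitz in $p$ bounded weights has $d(\varepsilon,T)=O(p\log(c/\varepsilon))$, where $c$ depends on the Lipschitz constant and the weight bound. Classes with finite sequential fat-shattering dimension at every scale are also learnable [28].

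**Definition 3.4 (Worlds).** A *population* is a tuple $(f_1,\dots,f_M)$ of functions that contains every $h_u$ and is $\gamma$-separated on the offered arms. A *world* is a tuple $\theta=(\theta_1,\dots,\theta_M)$ of predictors, whose indices we call *types*. It *fits* the population if $|\theta_c(x)-f_c(x)|\le\varepsilon$ for every type $c$ and offered arm $x$.

**Notations.** We take $K,T\ge2$ and $\gamma\in(0,1]$. For a finite set $\Theta$ of worlds with $M$ types, put
$$D=1+\ln|\Theta|,\quad \Lambda=\ln(4KT),\quad \ell=\ln(4KTM),\quad J=\lceil\log_2(16/\gamma)\rceil .$$
The notation $\widetilde O$ hides polylogarithmic factors in $K,T,q,1/\gamma$. We use the following guarantee for EXP4 [3; 17, Theorem 18.1]. On a fixed sequence of at most $T$ rounds, with at most $K$ arms and rewards in $[0,1]$, its expected regret against each of $E$ experts is at most $\sqrt{2KT\ln E}$.

## 4 Proposed Algorithm

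The algorithm receives $\Theta,\gamma,n,K,T$. It has $J$ layers, with accuracies $\delta_j=2^{-j}$. A layer either plays an arm and ends the round, or passes a subset of the arms to the next layer. Each layer has its own state and coins, and it learns only from rounds that it ends. Ties are broken by a fixed rule.

We describe a layer of accuracy $\delta$. It makes two kinds of plays, *probes* and *audits*. Its parameters are
$$\beta=4\ell,\quad b=\lceil40\ell/\delta^2\rceil,\quad b_0=40b,\quad L=\lceil\log_2n\rceil+1,\quad b_1=(L+2)b_0,$$
$$\lambda=\min\Big\{1,\sqrt{Kb_1D/T}\Big\},\qquad \mu=\frac{\lambda}{Kb_1\Lambda},\qquad a_i=\frac{\min\{1,2^{\lceil i/b_0\rceil-L}\}}{b_0}.$$

**User-learners.** Fix a world $\theta$ and a user $u$. For types $c,c'$, let $Z_{c,c'}$ be the sum of
$$(r-\theta_c(x))^2-(r-\theta_{c'}(x))^2$$
over the user's earlier probes $(x,r)$ with $|\theta_c(x)-\theta_{c'}(x)|\ge\gamma/2$. Type $c$ is *alive* if $Z_{c,c'}\le\beta$ for all $c'$. The world is *sure* at an arm if some type is alive and the values of the alive types there span at most $\delta$. It then *votes* for the smallest of those values.

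**Meta-learner.** Each world has a weight, initially $1$. The prediction $\hat h(x)$ is a weighted median of the votes of the worlds that are sure at $x$.

**Auditor.** There is one bettor for each pair $(\theta,\sigma)$ with $\sigma\in(\{\bot\}\cup[M])^n$. Its initial wealth is $|\Theta|^{-1}\prod_u\nu(\sigma_u)$, where $\nu(\bot)=n/(n+1)$ and $\nu(c)=1/((n+1)M)$. Let
$$\psi(z)=\operatorname{sign}(z)\min\{1,\max\{0,4|z|/\delta-1\}\}.$$
At an audit of user $u$ on arm $x$, the bettor's stake against a forecast $g$ is $s=\psi(\theta_{\sigma_u}(x)-g)$, or $s=0$ if $\sigma_u=\bot$. The wealth-weighted sum of stakes is continuous in $g$, nonnegative at $0$ and nonpositive at $1$. The auditor forecasts its smallest root $g\in[0,1]$. After the reward $r$ is seen, each wealth is multiplied by $1+\frac\delta{16}s(r-g)$. The total wealth therefore stays $1$.

**Audit rates.** At the start, each user draws an independent uniform $V_u\in(0,1]$ and keeps the rate $\rho_u=\min\{1,\lambda/V_u\}$.

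**Algorithm 1: one layer, given user $u$ and arm set $X$.**

1. *Probe.* Suppose that, for some $x\in X$, the worlds unsure at $x$ hold at least half the weight. Play $x$, multiply the weights of those worlds by $1-\mu$, record the probe, and end the round.
2. Otherwise compute $\hat h(x)$ for every $x\in X$.
3. *Audit*, with probability $\rho_u$.
   - Draw a uniform $x\in X$, obtain the forecast $g$, play $x$, and update the auditor.
   - If $|g-\hat h(x)|>3\delta$, the audit is a *dispute*. The user's $i$-th dispute becomes a *correction* with probability $a_i$.
   - A correction with $g>\hat h(x)$ halves the weight of every sure world voting at most $\hat h(x)$. One with $g<\hat h(x)$ halves the weight of every sure world voting at least $\hat h(x)$.
   - End the round.
4. Otherwise pass on $\{x\in X:\hat h(x)\ge\max_X\hat h-8\delta\}$.

**Final selection.** Rounds that pass all layers go to EXP4, with one expert per world. On each remaining arm $x$, expert $\theta$ rounds the last layer's $\hat h(x)$ to the nearest of $\theta_1(x),\dots,\theta_M(x)$. It recommends an arm with the largest rounded value.

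Two features drive the analysis. First, the auditor may err about $b$ times on every user. The slow growth of $a_i$ keeps these errors to a small share of the corrections. Second, audits affect the predictions only through corrections, and each correction has a description of $O(\log KT)$ bits. The predictions therefore cannot overfit the audited users.

## 5 Regret Analysis

**Theorem 5.1.** Let $\varepsilon\le\gamma/256$ and let the instance be oblivious. Suppose some $\theta^*\in\Theta$ fits a population whose chains on the offered items have length at most $\kappa$. Then
$$R_T\le C\left[J\Lambda^{3/2}\sqrt{K\ell DT}+n\ell\left(\min\Big\{\frac M\gamma,\frac\kappa{\gamma^2}\Big\}+\frac{K\Lambda}\gamma\right)\right]+2\varepsilon T,$$
where $C$ is an absolute constant. The algorithm does not need to know $\kappa$.

The first term does not contain $n$, and the second does not contain $|\Theta|$. Users may arrive in any order and with any frequencies, and clusters may have any sizes.

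In the next two corollaries, $\varepsilon\le\gamma/256$ and $d=\max\{1,d(\varepsilon,T)\}$.

**Corollary 5.2 (Fixed clusters).** For every class $\mathcal F$, $q$ fixed clusters admit
$$R_T=\widetilde O\big(\sqrt{KqdT}+n(q+K)/\gamma\big)+2\varepsilon T .$$

The theorem also covers the motivating example of [4], in which users agree on one genre and disagree on another. Let an unknown gate $\phi$, from a known finite family $\Phi$, sort the items into $G$ genres. Each genre has $q$ unknown prototypes in $\mathcal F$, and each user follows one prototype per genre. There can be $q^G$ distinct users, but the regret is polynomial in $G$.

**Corollary 5.3 (Genres).** In this model,
$$R_T=\widetilde O\Big(\sqrt{KG(qGd+\ln|\Phi|)T}+nG\big(qG/\gamma^2+K/\gamma\big)\Big)+2\varepsilon T .$$

For fixed clusters, the better of Corollary 5.2 and EXP4 is optimal.

**Theorem 5.4.** Let $K$ be constant, $\gamma\le1/4$, $2\le q\le n$, $d\ge4\ln q$ and $T\ge\max\{n,qd\}$. The minimax regret for $q$ fixed clusters on oblivious instances, in the worst case over classes with $\ln|\mathcal F|\le d$, is
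$$\widetilde\Theta\Big(\sqrt{qdT}+\min\{nq/\gamma,\ \sqrt{nT}\}\Big).$$

We now allow all item-dependent clusters and treat each class separately. Let $R^*(n,T)$ be the minimax regret over oblivious $(q,\gamma)$-clustered instances of $\mathcal F$. Call $\mathcal F$ *symmetric* if it is closed under $f\mapsto1-f$.

**Theorem 5.5.** Let $\kappa=\kappa_{q,\gamma}(\mathcal F)$.

1. If $\kappa<\infty$, put $\bar\kappa=\max\{1,\kappa\}$. For every $\varepsilon\le\gamma/256$, with $d=\max\{1,d(\varepsilon,T)\}$,
$$R^*(n,T)=\widetilde O\Big(\sqrt{K\bar\kappa q^\kappa dT}+n\bar\kappa\big(\kappa/\gamma^2+K/\gamma\big)\Big)+2\varepsilon T .$$
2. If $\mathcal F$ is symmetric and $T\ge n$, then
$$R^*(n,T)=\Omega\big(\gamma\min\{n\kappa,\sqrt{nT}\}\big).$$

Consequently, for fixed $K,q,\gamma$ and a learnable symmetric class, exactly one of the following holds.

- The dimension $\kappa$ is finite, and $R^*(n,T)\le g(T)+O(n\log^2T)$ for some $g(T)=o(T)$ that does not depend on $n$.
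- The dimension $\kappa$ is infinite, and $R^*(n,T)=\Omega(\sqrt{nT})$ for all $T\ge n$.

If $d(1/T,T)$ is polylogarithmic in $T$, the alternatives are $\widetilde O(\sqrt T+n)$ and $\widetilde\Theta(\sqrt{nT})$. In the second case, clustering saves at most logarithmic factors over learning the users separately.

## 6 Limits of Clustering

The factor $q^\kappa$ in Theorem 5.5 cannot be replaced by a polynomial in $\kappa$. To see this, take $T=M^3$ in the next statement.

**Proposition 6.1.** For all $T\ge M\ge2$, there is a class of $2M$ functions with $\kappa_{3,1/4}=O(\log M)$ whose minimax regret is $\Omega(\sqrt{MT})$ for $n=M$, $q=3$, $\gamma=1/4$ and $K=2$.

Next, let the items be the unit vectors in $\{\pm1/\sqrt k\}^k$. Let $\mathcal N_k$ consist of the one-neuron networks
$$x\mapsto\tfrac12+a\cdot\mathrm{ReLU}\big(1+\tfrac k2(\langle w,x\rangle-1)\big)=\tfrac12+a\,\mathbf 1\{x=w\},$$
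where $w$ is an item and $a\in\{-\frac14,0,\frac14\}$. This class is symmetric and has log-size $O(k)$. The constant function and the functions with $a=\frac14$ form a chain, so $\kappa_{2,1/4}(\mathcal N_k)\ge2^k$. Corollary 5.2 and Theorem 5.5 now give the first two rows of the table in Section 1. The third row is the following.

**Theorem 6.2.** Let $4n\le T\le4^kn$, and allow $X_t$ to depend on the learner's past actions. For every algorithm there is an instance over $\mathcal N_k$, with two fixed clusters, gap $1/2$ and $K=2$, on which $R_T\ge\sqrt{nT}/32$.

The adversary reacts in only one way: it stops offering an item to a user who has already been recommended that item.

## 7 Conclusion

With a known per-arm gap and an oblivious sequence, the number of fixed clusters replaces the number of users in the $\sqrt T$ term, whatever the form of the reward class. For item-dependent clusters and learnable symmetric classes, a $\sqrt{nT}$ term is avoidable exactly when the cluster dimension is finite. Against an adaptive adversary, the replacement fails for one neuron.

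Our algorithm enumerates worlds and needs $\gamma$. Efficient algorithms, adaptation to an unknown gap, and the exact dependence on $K$ and $\kappa$ remain open.

## A Proof Details of Theorem 5.1

We may assume $n\le T$, since otherwise the bound exceeds $T$. Let $(f_c)$ be the population that $\theta^*$ fits, and choose $c(u)$ with $h_u=f_{c(u)}$.

Sections A.1–A.4 concern one layer. Its accuracy satisfies $\delta>\gamma/32$, so $\varepsilon\le\delta/8$. We use three terms:

- An audit is an *error* if $|g-h_u(x)|>\delta$.
- A dispute or correction is *false* if its audit is an error.
- A round that reaches Step 2 is a *mistake* if $|\hat h(x)-h_u(x)|>4\delta$ for some $x\in X$.

Let $P,Q,U,U'$ be the numbers of probes, mistakes, corrections and false corrections. Each is at most $T$.

### A.1 Analysis for user-learners

**Lemma A.1.** With probability at least $1-1/T$, the following hold for every user $u$. Every vote of $\theta^*$ is within $\delta+\varepsilon$ of $h_u$. The number of probes of $u$ at which $\theta^*$ is unsure is at most
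$$B=\min\{M(32\beta/\delta^2+1),\ \kappa(32\beta/\gamma^2+1)\}.$$

*Proof.* Fix $u$ and $c$. At a probe $(x,r)$ of $u$, write $\Delta=\theta^*_c(x)-\theta^*_{c(u)}(x)$ and $\zeta=r-h_u(x)$. The sums below run over probes with $|\Delta|\ge\gamma/2$. Each such probe adds to $Z_{c,c(u)}$ at least
$$\Delta^2-2\varepsilon|\Delta|-2\Delta\zeta\ge\Delta^2/2-2\Delta\zeta .$$

By Hoeffding's lemma, $\exp\sum(\Delta\zeta-\Delta^2/8)$ is a supermartingale. By the maximal inequality, its exponent ever exceeds $\beta/2$ with probability at most $e^{-\beta/2}$. Since $nMe^{-\beta/2}\le1/T$, with probability at least $1-1/T$ we have, for all $u,c$ and all times,
$$Z_{c,c(u)}\ge\tfrac14\sum\Delta^2-\beta .$$
Then $Z_{c(u),c}=-Z_{c,c(u)}\le\beta$, so $c(u)$ is always alive. This proves the claim about votes. Moreover, every alive type satisfies
$$\sum\Delta^2\le8\beta. \tag{1}$$

Suppose $\theta^*$ is unsure at a probed arm $x$. Then some alive type $c$, the *witness*, has $|\Delta|>\delta/2\ge2\varepsilon$. Hence $f_c(x)\ne h_u(x)$. At any probe where $f_c$ and $h_u$ differ, $|\Delta|\ge\gamma-2\varepsilon\ge\gamma/2$, so that probe enters the sum. By (1), each type is a witness at most $32\beta/\delta^2+1$ times. This gives the first bound.

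For the second, keep $\lfloor32\beta/\gamma^2\rfloor+1$ lists, initially empty. By (1), a witness $f_c$ differs from $h_u$ on at most $32\beta/\gamma^2$ earlier probes. So it agrees with $h_u$ on all items of some list. Append $x$ to that list. Each list, together with its witnesses and with $h_u$ as base function, is a chain. Its length is therefore at most $\kappa$. ∎

### A.2 Analysis for the auditor

**Lemma A.2.** Let $k_u$ be the number of errors on user $u$. With probability at least $1-1/T$,
$$\sum_u(k_u-b)_+\le Db .$$

*Proof.* For $S\subseteq[n]$, consider the bettor $(\theta^*,\sigma)$ with $\sigma_u=c(u)$ on $S$ and $\sigma_u=\bot$ elsewhere. Its initial wealth is
$$W_0\ge e^{-1}|\Theta|^{-1}((n+1)M)^{-|S|}.$$
An audit multiplies its wealth by $1+z$, where $z=\frac\delta{16}s(r-g)$. Since $|z|\le1/2$,
$$\frac1{1+z}\le1-z+2z^2,\qquad 2z^2\le\frac{|s|\delta^2}{128}.$$

Take expectations over the current reward. If $s\ne0$, then $h_u(x)-g$ has the sign of $s$ and absolute value at least $\delta/4-\varepsilon\ge\delta/8$. Thus $\mathbb Ez\ge|s|\delta^2/128$, and $\mathbb E[1/(1+z)]\le1$.

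At an error on a user in $S$, we have $|s|=1$ and $\mathbb Ez\ge\delta^2/16$. Then
$$\mathbb E[1/(1+z)]\le1-7\delta^2/128\le e^{-\delta^2/20}.$$

It follows that $(W_0/W)\exp(\frac{\delta^2}{20}\sum_{u\in S}k_u)$ has expectation at most $1$, where $W\le1$ is the final wealth. Since $\sum_S(n+1)^{-|S|}\le e$, Markov's inequality bounds this variable by $eT(n+1)^{|S|}$ for all $S$ at once, with probability at least $1-1/T$. On that event,
$$\sum_{u\in S}k_u\le\frac{20}{\delta^2}\Big(D+1+\ln T+|S|\ln\big((n+1)^2M\big)\Big)\le Db+|S|b .$$
Take $S=\{u:k_u>b\}$. ∎

### A.3 Analysis for the meta-learner

Let $m_u$ be the number of disputes of user $u$. Put $A_u=\sum_{i\le m_u}a_i$ and $A=\sum_uA_u$. Let $A'$ be the part of $A$ contributed by false disputes. Each correction coin is tossed after its probability is set and after it is determined whether the dispute is false. Hence $\mathbb EU=\mathbb EA$ and $\mathbb EU'=\mathbb EA'$.

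**Lemma A.3.** $\mathbb EU+\mu\,\mathbb EP=O(D+\mu nB)$.

*Proof.* The $a_i$ are nondecreasing and at most $1/b_0$. So a user with $m_u\ge1$ contributes at most $b\,a_{m_u}+(k_u-b)_+/b_0$ to $A'$.

If $m_u<b_0$, then $b\,a_{m_u}\le1/n$. Otherwise each of the last $b_0$ terms of $A_u$ is at least $a_{m_u}/2$, so $b\,a_{m_u}\le A_u/20$. On the event of Lemma A.2 we thus have $A'\le A/20+1+D$. Always $A'\le T$, and therefore
$$\mathbb EU'\le\mathbb EU/20+D+2. \tag{2}$$

A probe multiplies the total weight by at most $1-\mu/2$. At a correction, the sure worlds hold more than half the weight, and at least half of their weight is halved. So a correction multiplies the total by at most $7/8$.

Work on the event of Lemma A.1, and consider a correction that is not false, say with $g>\hat h(x)+3\delta$. If $\theta^*$ votes, its vote is at least $g-2\delta-\varepsilon>\hat h(x)$, so its weight is not halved. The other direction is symmetric. Comparing the weight of $\theta^*$ with the total gives
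$$2^{-U'}(1-\mu)^{nB}\le|\Theta|\,(7/8)^U(1-\mu/2)^P .$$
Since $\mu\le1/2$, this implies
$$U/8+\mu P/2\le D+U'+2\mu nB.$$
Off the event, the left side is at most $T$. Take expectations and use (2). ∎

### A.4 Bridge between audited and unaudited rounds

This is the step that fails against an adaptive adversary.

**Lemma A.4.** $\mathbb EQ=O(nKb_1+nB+D/\mu)$.

*Proof.* Condition on the whole reward table and on the coins of the earlier layers. The instance is oblivious, and earlier layers never learn from later ones. So the conditioning fixes the sequence of inputs to this layer.

Draw this layer's *audit coins* in advance. They consist of the $V_u$ and, for each round, the uniform variables that decide whether to audit and which arm to audit. They are independent of what we conditioned on.

*Replays.* A *script* $\pi$ is a set of triples (round, arm index, direction) with distinct rounds. To replay $\pi$, run Steps 1 and 2 on the fixed inputs, reading probe rewards from the table. After Step 2 of a listed round, apply the listed correction. Ignore inapplicable entries. A replay is deterministic. Audits affect Steps 1 and 2 only through corrections, so the real run coincides with the replay of its own script, which has size $U$.

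Fix $\pi$, and let $Q_u$ be the number of mistakes on user $u$ in its replay. A mistake is *caught* if the audit coins call for an audit in that round and select an arm with $|\hat h-h_u|>4\delta$. Let $C_u$ be the number caught, and put $Y_u=\lfloor C_u/b_1\rfloor$. The $Y_u$ are independent. Given $V_u$, the mistakes of $u$ are caught independently, each with probability at least $\rho_u/K$.

*One user.* Put $y=\lambda Q_u/(2Kb_1)$. We claim that
$$Q_u\ge2Kb_1\quad\Longrightarrow\quad\mathbb Ee^{-Y_u}\le e^{-y/10}. \tag{3}$$
By Chebyshev's inequality, a sum of independent indicators with mean at least $2b_1$ reaches $b_1$ with probability at least $1/2$.

Suppose $y\le1$. With probability $y$ we have $V_u\le y$, and then $\rho_u\ge2Kb_1/Q_u$. Hence $\Pr(Y_u\ge1)\ge y/2$ and $\mathbb Ee^{-Y_u}\le1-0.3y$.

Suppose $y>1$. Form disjoint groups of $\lceil2Kb_1/\lambda\rceil$ mistakes. There are at least $y/3$ full groups. Since $\rho_u\ge\lambda$, each group has at least $b_1$ catches with probability at least $1/2$, independently given $V_u$. Hence $\mathbb Ee^{-Y_u}\le0.7^{y/3}$. This proves (3) in both cases.

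*All scripts.* By (3) and Markov's inequality, the bound
$$\frac{\lambda}{20Kb_1}\Big(\sum_uQ_u-2nKb_1\Big)\le\sum_uY_u+(|\pi|+1)\Lambda \tag{4}$$
fails with probability at most $(4KT)^{-|\pi|-1}$. There are at most $(2KT)^j$ scripts of size $j$. So, with probability at least $1-1/T$, (4) holds for all scripts, and in particular for the real run.

*Catches cause corrections.* In the real run, a caught mistake is a dispute unless the auditor errs. Thus $m_u\ge C_u-k_u$. Since $a_i=1/b_0$ for $i>(L-1)b_0$, we also have $A_u\ge m_u/b_0-L$. If $Y_u\ge1$, these give
$$A_u+\frac{(k_u-b)_+}{b_0}\ge\frac{C_u-b}{b_0}-L\ge(L+2)Y_u-1-L\ge Y_u .$$
On the event of Lemma A.2, therefore, $\sum_uY_u\le A+D$. With (4), we obtain, with probability at least $1-2/T$,
$$Q\le2nKb_1+\frac{20}\mu(A+D+U+1).$$
Take expectations, use $\mathbb EA=\mathbb EU$, and apply Lemma A.3. ∎

### A.5 Main proof

Let $N_j$ count the rounds that are probes, audits or mistakes in layer $j$. In that layer $\lambda\ge1/T$, so $\mathbb E\rho_u=\lambda(1+\ln(1/\lambda))\le\lambda\Lambda$. The expected number of audits is thus at most $\lambda\Lambda T$.

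If $\lambda<1$, then $\lambda\Lambda T=D/\mu=\Lambda\sqrt{Kb_1DT}$. If $\lambda=1$, then $N_j\le T\le\sqrt{Kb_1DT}$. Using Lemmas A.3 and A.4 and $b_1=O(\ell\Lambda/\delta_j^2)$, we get in both cases
$$\delta_j\,\mathbb EN_j=O\Big(\Lambda^{3/2}\sqrt{K\ell DT}+\frac{nK\ell\Lambda}{\delta_j}+n\ell\min\Big\{\frac M{\delta_j},\frac{\kappa\delta_j}{\gamma^2}\Big\}\Big). \tag{5}$$

Suppose a round reaches layer $j$ with no earlier mistake. Then its arm set contains an optimal arm, and each of its arms has regret at most $32\delta_j$. This is clear for $j=1$. If layer $j$ makes no mistake, Step 4 keeps the optimal arm, and each arm kept has regret at most $16\delta_j=32\delta_{j+1}$.

Charge each round to the first layer, if any, in which it is a probe, audit or mistake. If that layer is $j$, then the arm played has regret at most $32\delta_j$. If the round reaches EXP4, the same is true of the arm recommended by $\theta^*$.

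An uncharged round reaches EXP4 with $|\hat h-h_u|\le4\delta_J\le\gamma/4$ on all remaining arms. The value $\theta^*_{c(u)}(x)$ is within $\gamma/4+\varepsilon$ of $\hat h(x)$. Any type with $f_c(x)\ne h_u(x)$ has its value at distance at least $3\gamma/4-\varepsilon$. So the rounded values of $\theta^*$ are within $\varepsilon$ of $h_u$, and its recommendation has regret at most $2\varepsilon$.

Given the reward table and the coins of all layers, the input to EXP4 is fixed. Its expected loss against $\theta^*$ is therefore at most $\sqrt{2KT\ln|\Theta|}$. All choices in round $t$ are independent of that round's rewards, so the same bound holds for mean rewards. Altogether,
$$R_T\le32\sum_{j=1}^J\delta_j\,\mathbb EN_j+2\varepsilon T+\sqrt{2KT\ln|\Theta|}.$$
Insert (5), and use $\sum_j\delta_j\le1$ and $\sum_j1/\delta_j\le64/\gamma$. ∎

## B Proofs of the Remaining Results

### B.1 Upper bounds

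**Corollary 5.2.** Let $\Theta$ consist of all $q$-tuples from an $\varepsilon$-cover. The distinct $h_u$, repeated if necessary, form a population with $M=q$, and $D\le1+qd$. Apply Theorem 5.1. ∎

**Corollary 5.3.** Replace each unused prototype by a used one of the same genre. Take as the population all $M=q^G$ choices of one prototype per genre. Each of its values is the value of some user, so it is $\gamma$-separated. A world is specified by a gate and $qG$ predictors, so $D\le1+\ln|\Phi|+qGd$.

In a chain, label index $i$ by the genre of $x_i$ and the prototype that $f_i$ uses on that genre. This prototype differs from the one used by $f_0$. If $i<j$ had the same label, then $f_j(x_i)=f_i(x_i)\ne f_0(x_i)$, which is impossible. So chains have length at most $G(q-1)$, and Theorem 5.1 applies. ∎

**Theorem 5.4, upper bound.** Use the better of Corollary 5.2 with $\varepsilon=0$ and EXP4 over the $|\mathcal F|^qq^n$ choices of functions and memberships. ∎

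**Theorem 5.5, part 1.** Identify users who agree on all offered items, and let $M_0$ be the number that remain. While more than one remains, pick an offered item on which the remaining users disagree. Record a user outside a largest cluster, and keep only that cluster.

Each step keeps at least a $1/q$ fraction, so there are at least $\log_qM_0$ steps. The recorded users and items form a clustered chain whose base is the last survivor. Hence $M_0\le q^\kappa$. Apply Theorem 5.1 to all $q^\kappa$-tuples from an $\varepsilon$-cover, noting that $\ell=\Lambda+\kappa\ln q$.

For fixed $K,q,\gamma,\kappa$, the term containing $n$ is $O(n\log^2T)$. For a learnable class, the remaining terms are $o(T)+2\varepsilon T$ for every fixed small $\varepsilon$. Optimizing over $\varepsilon$ gives $g(T)=o(T)$.

Finally, EXP4 over all $n$-tuples of predictors has regret at most $\sqrt{2KnT\,d(\varepsilon,T)}+2\varepsilon T$. This gives the upper bound in the rate $\widetilde\Theta(\sqrt{nT})$. ∎

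### B.2 Lower bounds for oblivious instances

All rewards below are Bernoulli. Unused rounds offer only a default arm.

Let $f_0,\dots,f_N$ and $x_1,\dots,x_N$ be a chain with $f_i(x_i)\ge f_0(x_i)+\Delta$. A *block* serves one user for $N$ phases of $m$ rounds. Phase $i$ offers $x_i$ and a default arm of mean $f_0(x_i)+\Delta/2$. On these items the user follows $f_0$ with probability $1/2$, and each other $f_i$ with probability $1/(2N)$, independently of everything before the block.

**Lemma B.1.** Let $s\ge0$ be an integer such that, for each $i$, the laws of $s$ rewards of $x_i$ under $f_0$ and $f_i$ are within total variation $1/4$. If $m\ge\max\{1,2s\}$, the expected regret in the block is at least $\frac\Delta{16}\min\{N(s+1),m\}$.

*Proof.* Let $E_i$ be the event that $x_i$ is played more than $s$ times in phase $i$. The history before that phase has the same law under $f_0$ and $f_i$. The event $E_i$ depends on the rewards of $x_i$ in the phase only through the first $s$. Hence $\Pr_i(E_i)\le\Pr_0(E_i)+1/4$.

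Let $p$ be the average of $\Pr_0(E_i)$. The case $f_0$ contributes at least $\frac\Delta4N(s+1)p$ to the expected regret. The other cases contribute at least $\frac\Delta8m(\frac34-p)$. Use the first bound if $p\ge1/4$, and the second otherwise. ∎

**Lemma B.2.** Let $H,N_0\ge1$ be integers and let $1/(4\sqrt H)\le\Delta\le1/4$. The functions $f_0=\frac12$ and $f_i=\frac12+\Delta\mathbf 1\{x=x_i\}$, for $i\le N_0$, admit a block of at most $H$ rounds with expected regret $\Omega(\min\{N_0/\Delta,\sqrt H\})$.

*Proof.* Take $N=\min\{N_0,\lfloor4\Delta\sqrt H\rfloor\}$, $m=\lfloor H/N\rfloor$ and $s=\lfloor1/(64\Delta^2)\rfloor$. One reward has KL divergence $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$, so Pinsker's inequality gives the condition on $s$. Also $m\ge1$ and
$$m\ge\frac{\sqrt H}{8\Delta}\ge\frac1{32\Delta^2}\ge2s .$$
Apply Lemma B.1. ∎

**Theorem 5.4, lower bound.** First put $H=\lfloor T/n\rfloor$, $N_0=q-1$ and $\Delta=\max\{\gamma,1/(4\sqrt H)\}$. Give each user an independent block from Lemma B.2. There are $q$ known functions, and they are $\gamma$-separated. The regret is $\Omega(n\min\{q/\gamma,\sqrt H\})$.

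Next put $d'=\lfloor d/2\rfloor$, $H=\lfloor T/(qd')\rfloor$ and $\Delta=1/(4\sqrt H)$. The items are the pairs $(c,i)\in[q]\times[d']$. User $c\le q$ has an independent uniform value in $\{\frac12,\frac12+\Delta\}$ on each item $(c,i)$, and value $0$ on all other items. The remaining users copy user 1.

This class has $q2^{d'}\le e^d$ functions, the gap is at least $1/2$, and the memberships are known. Give each item a block with $N_0=1$. The regret is $\Omega(qd'\sqrt H)=\Omega(\sqrt{qdT})$. The larger of the two bounds is at least half their sum. ∎

**Theorem 5.5, part 2.** Assume $\kappa\ge1$. Put $H=\lfloor T/n\rfloor$ and $N=\min\{\lceil\kappa/2\rceil,\lfloor\sqrt H\rfloor\}$. There is a clustered chain of length $2N-1$, and at least $N$ of its differences $f_i(x_i)-f_0(x_i)$ have the same sign. Keep $N$ such indices. By symmetry, we may assume the sign is positive.

Give each user an independent block with $\Delta=\gamma$, $s=0$ and $m=N$. Every resulting instance is $(q,\gamma)$-clustered. By Lemma B.1, the regret is at least $n\gamma N/16$. ∎

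**Proposition 6.1.** Let $W$ be an $M\times M$ matrix with independent uniform entries in $\{0,\frac14\}$. Put $H=\lfloor T/M\rfloor$ and $\Delta=1/(4\sqrt H)$. Row $i$ defines two functions on $[M]$. Both equal $W_{ij}$ at $j\ne i$, and they equal $\frac12$ and $\frac12+\Delta$ at $i$.

Let user $i$ follow one of the two functions of row $i$, at random. This population is $(3,\frac14)$-clustered. Giving user $i$ a block on item $i$ forces total regret $\Omega(\sqrt{MT})$, by Lemma B.2.

It remains to bound the dimension. Functions from different rows can agree only at a column where both take entries of $W$. So $k+1$ given distinct rows and $k$ given distinct columns support a chain with probability at most $2^{-k(k-1)/2}$. For $k=\lceil6\log_2M\rceil+1$, we have $M^{2k+1}2^{-k(k-1)/2}<1$. Fix a matrix $W$ with no such chain.

The functions of a chain are distinct, and so are its items. Each row supplies only two functions. A chain of length $2k$ would therefore contain a subchain of length $k$ on distinct rows. Hence $\kappa_{3,1/4}<2k$. ∎

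### B.3 Proof of Theorem 6.2

Let $N=\lfloor\sqrt{T/n}\rfloor$, so that $2\le N\le2^k$. Fix distinct items $x_1,\dots,x_N$ and draw $w$ uniformly among them. Each user draws an independent uniform sign and has the reward function $\frac12\pm\frac14\mathbf 1\{x=w\}$. Rewards are Bernoulli.

Serve the users one after another, each for $N$ phases of $N$ rounds. Phase $i$ offers $x_i$ and a default arm of mean $5/8$. Once $x_i$ is played, the rest of the phase offers only the default arm.

Each user yields at most one reward on $w$, and the user's sign affects nothing before that reward. So, given $w$ and the past, every observed item reward is a fair coin. The learner's whole history is therefore independent of $w$.

Fix a user, and let $p_i$ be the probability that $x_i$ is played for that user. If $x_i\ne w$, playing it costs $1/8$. If $x_i=w$ and the sign is positive, never playing it costs $N/8$. Given $w$, the event that $w$ is never played for this user is independent of the user's sign. The expected regret on this user is thus at least
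$$\sum_{i=1}^N\left[\Big(1-\frac1N\Big)\frac{p_i}8+\frac1N\cdot\frac12\cdot\frac N8\,(1-p_i)\right]\ge\frac N{16}.$$

Summing over the users gives $nN/16\ge\sqrt{nT}/32$. This is an average over $w$ and the signs, so some choice of them has at least this regret. ∎
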